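# The Quantum Advantage in Many-Agent Binary Teams and the Length of the Coordination Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Kulkarni traced the quantum advantage in two-agent binary teams to a coordination dilemma. We study static teams with any number of agents, arbitrary finite observation sets, binary actions and pairwise costs. A dilemma is then a cycle of agents whose incentives to match or mismatch cannot all be met. We show that its existence decides the no-signalling advantage, whereas the use of entanglement depends on its length. Stabiliser states, which include all networks of Bell pairs and GHZ states, can help under arbitrary measurements if and only if a dilemma has length two. At length three, tripartite entanglement can gain an unbounded factor more than any network of two-party sources. On a ring of $L$ agents, sources shared by at most $L/6$ agents never help. With interaction weights at most one, arbitrary entanglement gains $O(\log\log L/\log L)$ on the ring, while no-signalling strategies can gain nearly $1/2$. Whether a ring of four or more agents has any quantum advantage remains open.

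## I. Introduction

Common randomness does not generate every joint distribution of actions that a decentralised information structure permits [1]. Entanglement generates some of the missing ones and can lower the cost of a team [2], also in dynamic problems [4], [5]. Deshpande and Kulkarni [3] asked which costs allow this. Among 256 classes of two-agent problems with binary observations and actions, they found that the quantum advantage needs a *coordination dilemma*: one state of nature rewards matching actions and another rewards mismatching them. They eliminated the other classes by showing that even no-signalling strategies cannot help. They expected the dilemma to explain the advantage in larger problems as well.

In a larger team a dilemma can be spread over many agents. Three agents who each wish to differ from the other two face one, although no two of them do. Does entanglement help with such a dilemma, and what kind of entanglement is needed?

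We answer these questions, with the exception noted below, for binary actions and pairwise costs. No-signalling strategies exploit dilemmas of every length. Stabiliser states exploit only those of length two. A dilemma of length three admits a quantum advantage that no stabiliser state attains and no network of two-party sources comes close to. On a long ring, even unrestricted entanglement gains only a vanishing fraction of the largest no-signalling gain. The statements that exclude an advantage hold for every prior, every number of observations and every Hilbert space dimension. They tell a designer, from the signs of the interactions alone, when a given kind of entanglement is of no use.

The costs we study are Bell expressions with one- and two-body terms, as in [6], [7]. For three-player XOR games, general states give unbounded violations [8] and stabiliser states give bounded ones [9]. Here the stabiliser value *equals* the classical value on a whole cone of expressions. Correlations beyond the reach of two-party sources are known [10]; we obtain an unbounded ratio from two-body terms. Inequalities with a no-signalling violation and no quantum violation appear in [11]. Limits on the value of entanglement shared with additional parties appear in [12], [13]. Those works fix a game or add a consistency test, whereas our bounds must hold for every information structure.

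Our results leave one question open. For rings of four or more agents we do not decide whether the unrestricted quantum advantage is exactly zero.

Section II defines the problem classes and Section III the strategies. Section IV collects equivalences and two lemmas. Section V states the main results and eliminates stabiliser strategies. Section VI treats dilemmas of length three, and Section VII treats long rings.

## II. The Problem Class Superstructure and the Coordination Dilemma

### A. Notation

We write $\mathbf 1\{\cdot\}$ for an indicator. Hilbert spaces are finite dimensional. An *effect* is an operator $P$ with $0\preceq P\preceq I$.

### B. Team decision problems

There are $n\ge2$ agents. Nature draws $(\xi_1,\dots,\xi_n,\xi_W)$ from a known prior on a finite set. Agent $i$ sees $\xi_i\in\Xi_i$ and chooses $u_i\in\{0,1\}$. The team minimises the expectation of

$$
\ell(u,\xi_W)=\sum_i h_i(u_i,\xi_W)+\sum_{ij\in E^+}\chi^+_{ij}(\xi_W)\mathbf 1\{u_i\ne u_j\}+\sum_{ij\in E^-}\chi^-_{ij}(\xi_W)\mathbf 1\{u_i=u_j\}, \tag{1}
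$$

where the $h_i$ are arbitrary and $\chi^\pm_{ij}\ge0$. Every sum of functions of two actions can be written this way. The pairs in $E^+$ and $E^-$ are the positive and negative edges of a *signed graph* $G$ on the agents. A pair may carry both signs. The *weight* of an edge is $\mathbb E[\chi^\pm_{ij}(\xi_W)]$.

For example, let $u_i$ be one of two radio channels. Positive edges join stations that may need to talk to each other, and negative edges join stations that may interfere.

### C. Coordination dilemma

**Definition II.1.** A *coordination dilemma* is a cycle of $G$ with an odd number of negative edges. A pair carrying both signs is a dilemma of length two. We let $g(G)$ be the length of the shortest dilemma, with $g(G)=\infty$ if there is none.

The dilemma of [3] is the one of length two.

### D. Problem classes

**Definition II.2.** The class $\mathcal C(G)$ consists of all instances $D$ with a cost of the form (1), over all finite observation and state sets and all priors. For $L\ge3$, the *ring* $G_L$ is a cycle on $L$ agents with exactly one negative edge.

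These classes are larger than those of [3], where the observations are binary and the individual terms $h_i$ are not free.

## III. Decision Strategies and Non-Local Advantages

### A. Decision strategies

A strategy is a conditional distribution $Q(u\mid\xi_1,\dots,\xi_n)$, with expected cost $J(Q;D)$. Each of the following sets allows common randomness.

1. $\mathcal L$ consists of mixtures of deterministic strategies $u_i=\gamma_i(\xi_i)$.
2. $\mathcal Q$ consists of quantum strategies. The agents share a state, and agent $i$ acts by measuring its own system with a binary measurement that depends on $\xi_i$.
3. $\mathcal S\subset\mathcal Q$ consists of mixtures of strategies whose state is a qubit stabiliser state. Each agent may hold any number of qubits, and the measurements are arbitrary.
4. $\mathcal Q_k\subset\mathcal Q$ consists of mixtures of strategies whose state is a tensor product of *sources*, each an arbitrary state shared by at most $k$ agents. An agent may measure all its shares jointly.
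5. $\mathcal{NS}\supset\mathcal Q$ consists of no-signalling strategies: the joint law of the actions of any set of agents depends only on their own observations.

### B. Advantages

For a set of strategies $\mathcal X$, put $J^*_{\mathcal X}(D)=\inf_{Q\in\mathcal X}J(Q;D)$. The class $\mathcal C(G)$ *admits an $\mathcal X$-advantage* if $J^*_{\mathcal X}(D)<J^*_{\mathcal L}(D)$ for some $D\in\mathcal C(G)$.

### C. Queries

A *query* $v=(i,\xi_i)$ is an agent together with one of its observations. A deterministic strategy assigns a bit $x_v$ to every query. Under $Q\in\mathcal{NS}$, the answers $u_v$ to queries of distinct agents have a joint law. Define

$$
p_v=\Pr(u_v=1),\qquad q(v,w)=\Pr(u_v=1,u_w=0),
$$

$$
d(v,w)=\Pr(u_v\ne u_w)=2q(v,w)+p_w-p_v. \tag{2}
$$

## IV. Equivalences in the Class Superstructure

**Proposition IV.1 (Relabelling).** Reversing the signs of all edges at one agent leaves the attainable optimal costs unchanged, for every set of strategies above.

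*Proof.* Exchange the names of that agent's actions. ∎

By relabelling along a spanning forest, a graph with no dilemma can be made all positive [14]. Likewise, any one dilemma can be made positive except for a single chosen edge.

**Proposition IV.2 (Expected cost).** On $\mathcal{NS}$, the expected costs of the instances of $\mathcal C(G)$ are exactly the expressions

$$
J(Q)=c+\sum_v h_vp_v+\sum_{\{v,w\}}\omega^+_{vw}\,d(v,w)+\sum_{\{v,w\}}\omega^-_{vw}\,\bigl(1-d(v,w)\bigr). \tag{3}
$$

Here $\omega^\pm_{vw}\ge0$ vanishes unless the two agents are joined by an edge of that sign. The weight of an edge is the sum of its coefficients.

*Proof.* Take the expectation of (1). For the converse, make the observations independent and uniform, and let $\xi_W$ be the tuple of all of them. ∎

The next lemma replaces the triangle inequality, which can fail along walks that revisit an agent.

**Lemma IV.3 (First visit).** Let $Q\in\mathcal{NS}$. Let $v_0,\dots,v_m$ be queries such that consecutive ones belong to different agents and the agent of $v_m$ does not occur earlier. Then

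$$
q(v_0,v_m)\le\sum_jq(v_j,v_{j+1}),\qquad q(v_m,v_0)\le\sum_jq(v_{j+1},v_j).
$$

*Proof.* For $j<m-1$, the queries $v_j,v_{j+1},v_m$ belong to three agents, so their answers have a joint law. Hence $q(v_j,v_m)\le q(v_j,v_{j+1})+q(v_{j+1},v_m)$. Sum over $j$. The second bound is symmetric. ∎

We also need the standard flow representation of a cut function; see [15].

**Lemma IV.4 (Residual form).** Let $H(x)=c+\sum_vh_vx_v+\sum_{\{v,w\}}\omega_{vw}|x_v-x_w|$ on $[0,1]^V$, with $\omega\ge0$. Let $y$ minimise $H$ subject to prescribed values on a set $\partial\subseteq V$. There are reals $g_v$, and $r_{vw}\ge0$ with $r_{vw}+r_{wv}=2\omega_{vw}$, such that for binary $x$,

$$
H(x)=H(y)+\sum_{v\in\partial}g_v(x_v-y_v)+\Delta(x), \tag{4}
$$

$$
\Delta(x)=\sum_{v\notin\partial}|g_v|\,|x_v-y_v|+\sum_{(v,w)}r_{vw}\,x_v(1-x_w).
$$

Moreover, $y_v\le y_w$ whenever $r_{vw}>0$, and $y_v\in\{0,1\}$ whenever $v\notin\partial$ and $g_v\ne0$.

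*Proof.* The subgradient condition at $y$ gives numbers $f_{vw}=-f_{wv}\in[-\omega_{vw},\omega_{vw}]$ with two properties. First, $f_{vw}=\omega_{vw}$ if $y_v>y_w$. Second, for $v\notin\partial$, the number $g_v=h_v+\sum_wf_{vw}$ is positive only if $y_v=0$ and negative only if $y_v=1$. Thus $H(y)=c+\sum_vg_vy_v$. Put $r_{vw}=\omega_{vw}-f_{vw}$, and substitute

$$
\omega_{vw}|x_v-x_w|=f_{vw}(x_v-x_w)+r_{vw}x_v(1-x_w)+r_{wv}x_w(1-x_v). \qquad ∎
$$

We call $(v,w)$ an *arc* if $r_{vw}>0$. It is *violated* if $x_v=1$ and $x_w=0$. Since (4) is an identity of multilinear polynomials, it also holds for the expected values $H(Q)$ and $\Delta(Q)$ under any $Q\in\mathcal{NS}$.

## V. Main Results

**Theorem V.1.** Let $G$ be any signed graph.

1. $\mathcal C(G)$ admits a no-signalling advantage if and only if $g(G)<\infty$.
2. $\mathcal C(G)$ admits a stabiliser advantage if and only if $g(G)=2$.
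3. If $g(G)=3$, then for every $R$ there is an instance in which always choosing action $0$ costs zero, and

$$
J^*_{\mathcal L}=J^*_{\mathcal S}=-1,\qquad J^*_{\mathcal Q_2}\ge-2,\qquad J^*_{\mathcal Q}\le-R .
$$

Part 3 concerns ratios. The gain in our instance is tiny compared with its edge weights.

**Theorem V.2.** Let $L\ge3$.

1. If $L\ge6k$, then $\mathcal C(G_L)$ admits no $\mathcal Q_k$-advantage.
2. There is an absolute constant $C$ such that, over the instances of $\mathcal C(G_L)$ with all edge weights at most one,

$$
\sup_D\,(J^*_{\mathcal L}-J^*_{\mathcal{NS}})\ge\frac12,\qquad \sup_D\,(J^*_{\mathcal L}-J^*_{\mathcal Q})\le C\,\frac{\log\log L}{\log L}.
$$

A chord splits a dilemma into two shorter cycles, one of which is a dilemma. Theorem V.1 therefore settles the quantum question whenever the graph of interacting pairs is chordal. Such a class admits a quantum advantage exactly when it has a dilemma.

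### A. Problem classes with no no-signalling advantage

Suppose $g(G)=\infty$, and make all edges positive. Given $Q\in\mathcal{NS}$, draw a common $t$ uniformly from $[0,1]$ and set $x_v=\mathbf 1\{p_v>t\}$. This keeps every $p_v$ and replaces $d(v,w)$ by $|p_v-p_w|\le d(v,w)$. By (3), the cost does not increase.

For the converse we use the Sherali–Adams gap for maximum cut [16], [17]. For every $L$ and $\varepsilon>0$ there is a graph $\Gamma$ with these properties:

- Every cut contains at most a fraction $\frac12+\varepsilon$ of the edges.
- There are distributions of binary labels on all sets of at most $L$ vertices, consistent under taking marginals, that give the ends of a random edge different labels with probability at least $1-\varepsilon$.

Let agents $1,\dots,L$ form a dilemma in which only the edge from $L$ to $1$ is negative. Their observations are vertices of $\Gamma$. With $(z,z')$ a uniformly random oriented edge of $\Gamma$, take

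$$
J=\mathbb E\Bigl[\,\sum_{i<L}d\bigl((i,z),(i+1,z)\bigr)+1-d\bigl((L,z),(1,z')\bigr)\Bigr].
$$

Each edge has weight one. A deterministic strategy pays at least $\Pr(\gamma_1(z)=\gamma_1(z'))\ge\frac12-\varepsilon$. Answering with labels drawn from the local distributions is no-signalling and costs at most $\varepsilon$. This proves Theorem V.1(1) and the first bound in Theorem V.2(2).

### B. Elimination of Bell pairs

**Proposition V.3.** Suppose $g(G)>2$. If each pair of agents shares a maximally entangled state, of any dimension, then no choice of measurements gives a cost below $J^*_{\mathcal L}$.

*Proof.* Let agents $i,j$ share a state of local dimension $N_{ij}$, with agent $i$'s half in $\mathcal H_{ij}$. A query $v$ of agent $i$ has an effect $P_v$ on $\bigotimes_j\mathcal H_{ij}$ for action $1$.

Let $E_{v,j}$ be the normalised partial trace of $P_v$ onto $\mathcal H_{ij}$. List its eigenvalues $e_{v,j}(a)$ in nonincreasing order, with orthonormal eigenvectors $\varphi_{v,j,a}$. For a query $w$ of agent $j$,

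$$
\Pr(u_v=u_w=1)=\frac{\operatorname{Tr}(E_{v,j}^{\top}E_{w,i})}{N_{ij}}=\frac1{N_{ij}}\sum_{a,b}M_{ab}\,e_{v,j}(a)\,e_{w,i}(b)
$$

for a doubly stochastic matrix $M$. By Birkhoff's theorem and the rearrangement inequality, this expression is largest when $M$ is the identity and smallest when $M$ reverses the order.

Now give each pair an independent uniform index $a_{ij}\in\{1,\dots,N_{ij}\}$. Put $a_{ji}=N_{ij}+1-a_{ij}$ on a negative edge, and $a_{ji}=a_{ij}$ otherwise. This is well defined because no pair carries both signs. On query $v$, agent $i$ chooses action $1$ with probability

$$
\Bigl\langle \bigotimes_j\varphi_{v,j,a_{ij}}\Bigm|P_v\Bigm|\bigotimes_j\varphi_{v,j,a_{ij}}\Bigr\rangle .
$$

Averaging this over all indices except $a_{ij}$ gives $e_{v,j}(a_{ij})$. The other indices of agent $i$ are independent of those of agent $j$.

This classical strategy therefore keeps every $p_v$. It does not decrease $\Pr(u_v=u_w=1)$ on a positive edge, and does not increase it on a negative edge. By (3), its cost is no larger. ∎

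### C. Elimination of stabiliser states

The extraction of Bell pairs in the next proof follows [18].

**Proposition V.4.** Every strategy in $\mathcal S$ has the same two-agent statistics as a mixture of strategies that use only Bell pairs.

*Proof.* Fix a stabiliser state. View Pauli operators, up to phase, as vectors over $\mathbb F_2$ with the commutation form. Let $S_{ij}$ be the space of stabilisers supported on agents $i,j$, and let $V_{ij}$ be the space of their components at agent $i$. The reduced state of $i,j$ is proportional to the sum of the stabilisers in $S_{ij}$.

All stabilisers commute, which has two consequences. First, $V_{ij}$ commutes with $V_{ik}$ for $j\ne k$. Second, the commutation forms induced on $S_{ij}$ by its components at $i$ and at $j$ agree. Split $S_{ij}$ into the radical $Z_{ij}$ of this form and a nondegenerate complement.

A symplectic basis of the complement defines qubits at $i$ and at $j$, paired so that each pair is stabilised by $X\otimes X$ and $Z\otimes Z$. These are Bell pairs. Qubits belonging to different partners generate commuting matrix algebras, so they are separate tensor factors. The state is thus a product of these Bell pairs and a remainder.

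The components at $i$ of the spaces $Z_{ij}$ commute with every $V_{ik}$. They therefore commute with one another and act only on agent $i$'s share of the remainder.

Average each effect of agent $i$ over conjugation by the Pauli operators that commute with $\sum_jV_{ij}$. The result is an effect. It retains exactly the Pauli components in $\sum_jV_{ij}$, so all two-agent statistics are unchanged.

The new effect lies in the algebra generated by the Bell qubits and the commuting operators just described. Agent $i$ can implement it by first measuring those operators, regardless of its observation, and then measuring its Bell qubits. The outcomes of the first step serve as common randomness. ∎

Propositions V.3 and V.4 exclude a stabiliser advantage when $g(G)>2$. When $g(G)=2$, the class contains the CHSH game [19], in which one Bell pair gives an advantage. This proves Theorem V.1(2).

## VI. Proof of Theorem V.1(3): Quantum Advantage in a Dilemma of Length Three

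Call the three agents $A,B,C$, and relabel so that $AB$ and $AC$ are positive and $BC$ is negative. Other agents do not enter the cost.

Let $m$ be a multiple of four. Each agent observes a vector $\alpha\in\{\pm1\}^m$, and the corresponding answers are $a_\alpha,b_\alpha,c_\alpha$. Let $\eta$ be the largest density of a subset of $\{\pm1\}^m$ with no orthogonal pair. The Frankl–Rödl theorem [20] gives $\eta\le e^{-\kappa m}$ for an absolute $\kappa>0$ and all large $m$. Its use to separate quantum from classical protocols goes back to [21]. Define

$$
-J=2^{-m}\sum_\alpha\mathbb E\bigl[a_\alpha(b_\alpha+c_\alpha-1)\bigr]-\eta^{-3}\sum_{\alpha\perp\beta}\mathbb E[b_\alpha c_\beta]. \tag{5}
$$

Since $2\,\mathbb E[u_vu_w]=p_v+p_w-d(v,w)$, this has the form (3) with the required signs.

*Classical strategies.* A deterministic strategy that incurs the penalty in (5) has $-J\le0$. Otherwise the set $\{\alpha:b_\alpha=c_\alpha=1\}$ has no orthogonal pair, so $-J\le\eta$. The indicator of a largest such set attains this bound. Hence $J^*_{\mathcal L}=-\eta$, and $J^*_{\mathcal S}=-\eta$ by part 2.

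*Two-party sources.* We use an inflation argument in the manner of [22]. Fix the common randomness and suppose $-J\ge0$. Then $\mathbb E[b_\alpha c_\beta]\le\eta^3$ whenever $\alpha\perp\beta$.

Let $I$ be the set of $\alpha$ with $\mathbb E[a_\alpha(b_\alpha+c_\alpha-1)]>\eta$. For $\alpha\in I$ we have $\mathbb E[a_\alpha]>\eta$ and $s_\alpha+s'_\alpha>1+\eta$, where

$$
s_\alpha=\Pr(b_\alpha=1\mid a_\alpha=1),\qquad s'_\alpha=\Pr(c_\alpha=1\mid a_\alpha=1).
$$

Replace $A$ by two copies, $A_1$ and $A_2$. The first keeps $A$'s shares of the sources common with $B$, and the second keeps those common with $C$. Each fills its remaining inputs from fresh copies of the sources. The pairs $A_1B$, $BC$ and $A_2C$ have their original statistics. Moreover, $A_2$ is independent of $A_1B$, and $A_1$ is independent of $A_2C$.

Suppose $\alpha,\beta\in I$ are orthogonal. Give $\alpha$ to $A_1,B$ and $\beta$ to $A_2,C$. Condition on both copies answering $1$, an event of probability greater than $\eta^2$. Then $B$ and $C$ answer $1$ with probabilities $s_\alpha$ and $s'_\beta$, and both do so with probability at most $\eta$. Thus $s_\alpha+s'_\beta\le1+\eta$, and likewise $s_\beta+s'_\alpha\le1+\eta$. Adding these contradicts $\alpha,\beta\in I$.

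So $I$ has density at most $\eta$. Its members contribute at most $\eta$ to (5), and the other vectors contribute at most $\eta$. Hence $J^*_{\mathcal Q_2}\ge-2\eta$.

*A tripartite strategy.* Put $K=\lceil3\sqrt m\rceil$ and $\hat\alpha=\alpha/\sqrt m$. Agents $B$ and $C$ each hold $(\mathbb C^m)^{\otimes K}$. Let $\Pi$ project onto its symmetric subspace. Let $\phi=\sum_je_j\otimes e_j$, placed on the last factors of $B$ and $C$, and define

$$
\mathcal K=\bigl\{(\Pi\otimes\Pi)(\zeta\otimes\phi)\bigr\},
$$

where $\zeta$ ranges over all vectors on the other $2K-2$ factors. Its dimension $N$ is at most $m^{2K-2}\le m^{6\sqrt m}$. The state is maximally entangled between $\mathcal K$ and a system of dimension $N$ held by $A$.

On observing $\alpha$, agents $B$ and $C$ use the projector onto $\hat\alpha^{\otimes K}$. If $\alpha\perp\beta$, then $\langle\hat\alpha\otimes\hat\beta|\phi\rangle=0$. Thus $\hat\alpha^{\otimes K}\otimes\hat\beta^{\otimes K}$ is orthogonal to $\mathcal K$, and the penalty vanishes.

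The vector $\phi$ has the same expression in every real orthonormal basis. Choose one with $e_1=\hat\alpha$, and take $\zeta=\hat\alpha^{\otimes(2K-2)}$. This gives

$$
\psi_\alpha=\hat\alpha^{\otimes K}\otimes\hat\alpha^{\otimes K}+\sum_{j\ge2}f_j\otimes f_j\in\mathcal K,\qquad f_j=\Pi\bigl(\hat\alpha^{\otimes(K-1)}\otimes e_j\bigr).
$$

The $f_j$ are orthogonal to one another and to $\hat\alpha^{\otimes K}$, and $\|f_j\|^2=1/K$. In the normalised state $\psi_\alpha$, both $B$ and $C$ therefore answer $1$ with probability

$$
\frac1{1+(m-1)/K^2}\ge0.9 .
$$

Agent $A$ uses the rank-one projector that leaves $BC$ in the state $\psi_\alpha$. This outcome has probability $1/N$. Hence $-J\ge0.8\,m^{-6\sqrt m}$, which exceeds $R\eta$ for large $m$. Dividing the cost by $\eta$ completes the proof. ∎

## VII. Proof of Theorem V.2: Long Dilemmas

Both proofs cut the arcs of Lemma IV.4 along a ball of random radius, a device familiar from multicut rounding [23].

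### A. Sources of bounded size

**Proposition VII.1.** Let $L\ge6k$. Let $Q\in\mathcal{NS}$ be such that any two agents at distance at least $k$ on the ring give independent answers, for all their observations. Then $J(Q;D)\ge J^*_{\mathcal L}(D)$ for every $D\in\mathcal C(G_L)$.

This implies Theorem V.2(1). Indeed, fix the common randomness of a strategy in $\mathcal Q_k$. Split the holders of each source into maximal runs of consecutive agents, and replace the source by the product of its marginals on these runs. The statistics of neighbours, and hence the cost, are unchanged. Agents at distance at least $k$ now share no source.

*Proof of Proposition VII.1.* Open the ring into a path $0,1,\dots,L$ with positive edges, where agent $L$ stands for agent $0$ with its action complemented. Divide the path into six blocks of at least $k$ edges each. Number the agents at the ends of the blocks as junctions $0,\dots,6$.

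For each block, let $H$ collect the costs of its edges and the individual terms of its interior agents. Apply Lemma IV.4, with $\partial$ the queries of the two end agents and $y_v=p_v$ on $\partial$. It suffices to find a random assignment that keeps $p_v$ at all junctions and has $\mathbb E\Delta\le\Delta(Q)$ in every block.

*Junctions.* At junction $b$ we set $x_v=\mathbf 1\{p_v>t_b\}$. We need each $t_b$ to be uniform on $[0,1]$, and $t_6=1-t_0$. Draw independently $s$ uniform on $[5/12,7/12]$, $t$ uniform on the rest of $[0,1]$, and $j$ uniform on $\{0,\dots,5\}$.

- If $j\ge1$, put $t_b=t$ for $b<j$, $t_j=s$, and $t_b=1-t$ for $b>j$.
- If $j=0$, put $t_0=s$, $t_1=\dots=t_5=t$, and $t_6=1-s$.

Both requirements hold. With probability $2/3$, a given block has equal thresholds at its ends. We then apply that threshold to all of $y$, which gives $\Delta=0$. Otherwise its thresholds are independent and distributed as $s$ and $t$. Call its two ends the $s$-end and the $t$-end.

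*Unequal thresholds.* Give arc $(v,w)$ the length $q(v,w)$. Recall that $y$ is nondecreasing along arcs.

If $t<s$, let $F(v)\in[0,\infty]$ be the directed distance from $v$ to the queries $w$ of the $s$-end with $p_w\le s$. Set

$$
x_v=1\iff y_v>s\ \text{ or }\ \bigl(y_v>t\text{ and }F(v)>t(1-s)\bigr).
$$

This agrees with the prescribed values at the $s$-end. Consider a query $v$ of the $t$-end with $p_v>t$, and a path counted in $F(v)$. Its first query $w$ at the $s$-end has $p_w\le s$. By Lemma IV.3 and independence, its length is at least $p_v(1-p_w)>t(1-s)$. So the values at the $t$-end agree too.

An arc $(v,w)$ can be violated only if

$$
y_w\le s\quad\text{and}\quad F(w)\le t(1-s)<F(v)\le F(w)+q(v,w).
$$

For fixed $s$, this confines $t$ to an interval of length $q(v,w)/(1-s)$.

If $t>s$, let $F(v)$ be the directed distance to $v$ from the queries $w$ of the $s$-end with $p_w>s$. Set

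$$
x_v=1\iff y_v>t\ \text{ or }\ \bigl(y_v>s\text{ and }F(v)<s(1-t)\bigr).
$$

The boundary values agree by the same argument, applied to the last query of a path at the $s$-end. An arc can now be violated only if $y_w>s$ and $F(v)<s(1-t)\le F(w)$. This confines $t$ to an interval of length $q(v,w)/s$.

For fixed $s$, each arc is exposed to only one of the two cases. The density of $t$ is at most $6/5$, and $\min(s,1-s)\ge5/12$. So the arc is violated with probability at most $\frac{72}{25}q(v,w)$. The other terms of $\Delta$ vanish, because $x_v=y_v$ whenever $y_v\in\{0,1\}$. Hence

$$
\mathbb E\Delta\le\frac13\cdot\frac{72}{25}\,\Delta(Q)\le\Delta(Q).\qquad ∎
$$

### B. Arbitrary entanglement

A general state may have correlations of any range. The next lemma, proved in the Appendix, turns those that persist across several agents into common randomness.

**Lemma VII.2.** Fix a quantum strategy, two agents $B,C$, and $0<\delta\le1/2$. There is a joint measurement on $B,C$, with outcome $\lambda$, that has the following property. Let $v$ be any query of another agent with $d(v,b)\le\delta$ and $d(v,c)\le\delta$ for some queries $b$ of $B$ and $c$ of $C$. Then $p_v(\lambda)=\Pr(u_v=1\mid\lambda)$ satisfies

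$$
\mathbb E\bigl[p_v(\lambda)(1-p_v(\lambda))\bigr]\le16\delta .
$$

We now prove the quantum bound in Theorem V.2(2). Fix $Q\in\mathcal Q$. Number the agents $1,\dots,L$ so that the negative edge joins $L$ to $1$. Let $H$ be the cost without that edge, and apply Lemma IV.4 with $\partial=\emptyset$.

Thresholding $y$ gives $\Delta=0$, so $J^*_{\mathcal L}\le H(y)+1$. Also $J(Q)\ge H(y)+\Delta(Q)$. Thus the advantage is at most one, and we may assume that $L$ is large and $\Delta(Q)\le1$. The arcs leaving the queries of any one agent have total coefficient $\sum r_{vw}\le4$. Put

$$
\delta=\frac1{\log L},\qquad M=\Bigl\lceil\frac6\delta\Bigr\rceil,\qquad K=4M+6,\qquad S=\Bigl\lfloor\frac{\log L}{2\log K}\Bigr\rfloor .
$$

*Step 1: persistent queries.* A walk is a sequence of queries that moves between neighbours on the path $1,\dots,L$. Call a query $v$ of agent $i$ *$T$-persistent* if there are walks from $v$ to agent $i-T$ and to agent $i+T$, each with $\sum d\le\delta$. By Lemma IV.3, every other agent within distance $T$ then has a query $w$ with $d(v,w)\le\delta$.

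Let $\beta_i(T)$ be the total coefficient of the arcs leaving those queries of $i$ that are $T$-persistent but not $KT$-persistent. Persistence is monotone in $T$, so

$$
\sum_{s=0}^{S-1}\beta_i(K^s)\le4. \tag{6}
$$

*Step 2: three partial strategies.* Take $T=K^s$ with $0\le s<S$. From a starting agent in $\{1,\dots,\lfloor L/2\rfloor\}$, mark off consecutively:

- a window of two agents;
- a stretch $I_1$ of $2TM+1$ agents;
- a second window of two agents;
- a stretch $I_2$ of $2TM+1$ agents.

These occupy at most $KT\le\sqrt L$ agents. Let $\lambda_1,\lambda_2$ be the outcomes of Lemma VII.2 on the two windows. Our classical strategy uses as common randomness a sample from their joint law and an independent uniform $t\in[0,1]$. Define

$$
\begin{aligned}
x^1_v&=\mathbf 1\{p_v(\lambda_2)>t\}&&\text{from agent }1\text{ to the end of }I_1,\\
x^2_v&=\mathbf 1\{p_v(\lambda_1)>t\}&&\text{from the start of }I_1\text{ to the end of }I_2,\\
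x^3_v&=\mathbf 1\{p_v(\lambda_2)>1-t\}&&\text{from the start of }I_2\text{ to agent }L.
\end{aligned}
$$

Each assignment avoids the window on which it conditions. Each keeps $p_v$, and violates an arc with probability

$$
\mathbb E\bigl(p_v(\lambda)-p_w(\lambda)\bigr)_+\le q(v,w).
$$

On the negative edge, $x^3_v=x^1_w$ has probability $\mathbb E|p_v(\lambda_2)+p_w(\lambda_2)-1|\le1-d(v,w)$. So every term costs no more than it does under $Q$. It remains to join the assignments on the two stretches.

Let $I$ be either stretch, and let $x,x'$ be the assignments used to its left and right. Suppose a query $v$ in $I$ is $KT$-persistent. Lemma VII.2 applies to it for both windows. Each of $x_v,x'_v$ differs from the actual answer $u_v$ with probability $2\,\mathbb E[p_v(\lambda)(1-p_v(\lambda))]\le32\delta$. Hence

$$
\Pr(x_v\ne x'_v)\le64\delta. \tag{7}
$$

*Step 3: a metric on the stretch.* Divide $I$ into $M$ segments of $2T$ edges, and call the middle agent of each segment a *centre*. Give each arc inside $I$ the length

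$$
\operatorname{len}(v,w)=q(v,w)+\frac2M\,\mathbf 1\{v\text{ is a }T\text{-persistent query of a centre}\}.
$$

We claim that every directed path from one end of $I$ to the other has length at least one. This is clear if $\sum q\ge1$ along it. Otherwise (2) gives $\sum d<3$.

Cut the path into $M$ pieces at its first visits to the successive ends of the segments. Fewer than $3/\delta\le M/2$ pieces have $\sum d>\delta$. Each remaining piece crosses its segment, so it contains an arc leaving a $T$-persistent query of the centre. This proves the claim.

*Step 4: joining.* Draw an independent radius uniformly from $(0,1)$. Let $U$ and $U'$ be the sets of queries within that directed distance from the left end and the right end of $I$, respectively. On $I$, use

$$
z=(x\wedge x')\vee(x\wedge\mathbf 1_U)\vee(x'\wedge\mathbf 1_{U'}).
$$

By Step 3, $z=x$ at the left end and $z=x'$ at the right end. Everywhere $z_v\in\{x_v,x'_v\}$.

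Suppose $z$ violates an arc $(v,w)$ that neither $x$ nor $x'$ violates. Then $x_v\ne x'_v$, and the arc leaves $U$ or $U'$. It leaves each of these sets with probability at most $\operatorname{len}(v,w)$, independently of $x$ and $x'$.

Let $\Delta_I$ be the part of $\Delta(Q)$ whose terms lie inside $I$. Charging these terms for both $x$ and $x'$ adds at most $\Delta_I$. Using (7), the expected excess cost from this stretch is at most

$$
\Delta_I+2\sum_{(v,w)\text{ in }I}r_{vw}\operatorname{len}(v,w)\Pr(x_v\ne x'_v)\le3\Delta_I+1024\,\delta+\frac4M\sum_{\text{centres }i}\beta_i(T).
$$

*Step 5: averaging.* Choose $s$ and the starting agent uniformly and independently. Given $s$, each centre falls on any particular agent with probability at most $3/L$. By (6), the expected value of $\beta_i(T)$ at each centre is at most $12/S$. Also $\mathbb E\Delta_I\le3/\sqrt L$. Adding the two stretches,

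$$
J^*_{\mathcal L}-J(Q)\le\frac{18}{\sqrt L}+2048\,\delta+\frac{96}S=O\!\left(\frac{\log\log L}{\log L}\right).\qquad ∎
$$

## VIII. Conclusion

In binary teams with pairwise costs, the coordination dilemma characterises the no-signalling advantage for any number of agents. Stabiliser states can help exactly when two agents face a dilemma between themselves. Three agents sharing a dilemma can gain from tripartite entanglement by an unbounded factor over two-party sources.

On a ring, any advantage requires a source shared by more than a sixth of the team. As the ring grows, the largest quantum advantage becomes negligible beside the largest no-signalling advantage. It remains to decide whether that quantum advantage is ever positive for $L\ge4$. Because these rings do admit a no-signalling advantage, the elimination method of [3] cannot settle this.

## Appendix: Proof of Lemma VII.2

The proof combines Petz's recovery map [24] with the second-moment method of Kesten and Stigum for trees [25].

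*Preliminaries.* For a positive definite state $\sigma$, put $\langle X,Y\rangle_\sigma=\operatorname{Tr}(\sigma^{1/2}X\sigma^{1/2}Y)$ on Hermitian operators. An operator of norm at most one has $\|X\|_\sigma\le1$.

Let $\mathcal N$ be a channel with $\tau=\mathcal N(\sigma)$ positive definite. Its Petz map

$$
\mathcal R(Y)=\sigma^{1/2}\mathcal N^\dagger(\tau^{-1/2}Y\tau^{-1/2})\sigma^{1/2}
$$

is a channel that takes $\tau$ to $\sigma$, and $\langle X,\mathcal N^\dagger Y\rangle_\sigma=\langle\mathcal R^\dagger X,Y\rangle_\tau$. Hence $\mathcal N^\dagger\mathcal R^\dagger$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\sigma$. It also contracts the operator norm, so its eigenvalues lie in $[0,1]$.

Any bipartite state $\rho$ with first marginal $\sigma$ is obtained by applying a channel $\mathcal N$ to the second half of the canonical purification of $\sigma$. With transposes taken in an eigenbasis of $\sigma$,

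$$
\operatorname{Tr}\rho\,(X^\top\otimes Y)=\langle X,\mathcal N^\dagger Y\rangle_\sigma\le\|X\|_\sigma\|Y\|_\tau , \tag{8}
$$

where $\tau$ is the second marginal.

*A copying channel.* Let $A$ denote all agents other than $B,C$. Restrict $A,B,C$ to the supports of their reduced states, and compress the effects accordingly. Let $\sigma$ be the state of $A$. Take the channel $\mathcal N$ from a purifying copy $A'$ to $BC$. Let $\mathcal N_B,\mathcal N_C$ be its marginals, with Petz maps $\mathcal R_B,\mathcal R_C$.

Define $\Lambda:A'\to A'A'$ by applying $\mathcal N$, then $\mathcal R_B\otimes\mathcal R_C$, and then swapping the outputs with probability $1/2$. Both marginals of $\Lambda(\sigma)$ equal $\sigma$. On observables, each marginal of $\Lambda$ acts as

$$
\Phi=\tfrac12\bigl(\mathcal N_B^\dagger\mathcal R_B^\dagger+\mathcal N_C^\dagger\mathcal R_C^\dagger\bigr).
$$

For a query $v$ as in the lemma, put $X=(2P_v-I)^\top$. By (8) and the adjoint relation,

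$$
1-2\delta\le\langle\mathcal R_B^\dagger X,\,2P_b-I\rangle_{\rho_B}\le\|\mathcal R_B^\dagger X\|_{\rho_B}.
$$

The same holds for $C$. Hence $\langle X,\Phi X\rangle_\sigma\ge1-4\delta$.

Expand $X$ in an orthonormal eigenbasis of $\Phi$, with coefficients $x_a$ and eigenvalues $\mu_a$. Let $X^+$ be its part with $\mu_a\ge4/5$.

*The measurement.* Apply $\Lambda$ repeatedly along a binary tree of depth $m$. The channel $\mathcal N$ at the root is already present in the shared state, so this is an operation on $BC$ alone.

Let $N$ be the number of queries $v$ covered by the lemma. Each of the $2^m$ leaves independently picks one of them uniformly and measures the corresponding observable $Z=\Phi^{-m}X^+$. Let $\lambda$ record all choices and outcomes. Let $Y_v$ be $N2^{-m}$ times the sum of the outcomes at the leaves that picked $v$.

With $s_v=2u_v-1$, equation (8) gives $\mathbb E[s_vY_v]=\|X^+\|_\sigma^2$.

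A fraction $2^{-j-1}$ of the ordered pairs of leaves separate at depth $j$. For such a pair, the expectation of $Z\otimes Z$ is $\operatorname{Tr}\Lambda(\sigma)(Z'\otimes Z')$, where $Z'=\Phi^{-j-1}X^+$. By (8), this is at most $\|Z'\|_\sigma^2$.

The pairs of equal leaves contribute $N2^{-m}\operatorname{Tr}(\sigma Z^2)$ to $\mathbb E Y_v^2$. This tends to zero as $m\to\infty$, because $2(4/5)^2>1$. Summing the geometric series,

$$
\mathbb E(s_v-Y_v)^2\le1-\sum_{\mu_a\ge4/5}x_a^2\Bigl(2-\frac1{2\mu_a^2-1}\Bigr)+o(1).
$$

For $4/5\le\mu\le1$, the expression in parentheses is at least $1-15(1-\mu)$. For $\mu<4/5$, this last quantity is negative. Since $\sum_ax_a^2\le1$,

$$
\mathbb E(s_v-Y_v)^2\le1-\sum_ax_a^2\bigl(1-15(1-\mu_a)\bigr)+o(1)\le15\bigl(1-\langle X,\Phi X\rangle_\sigma\bigr)+o(1).
$$

The right side is at most $60\delta+o(1)$. For large $m$ it is below $64\delta$ for all $N$ queries at once. Conditional expectation minimises mean squared error, so

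$$
4\,\mathbb E\bigl[p_v(\lambda)(1-p_v(\lambda))\bigr]\le\mathbb E(s_v-Y_v)^2\le64\delta.\qquad ∎
$$
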